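\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{result}{Result}
\newcommand{\zh}{z^{\mathrm{h}}}
\newcommand{\Bw}{B^{\mathrm{walk}}_{\theta}}
\newcommand{\Be}{B^{\mathrm{edge}}_{\theta}}
\newcommand{\Bf}{B^{\mathrm{free}}_{\theta}}

\title{A Square-Root Law for the Bias of Bag-of-Paths Distances\\ on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bag-of-paths potential distance tends to the shortest path distance as the inverse temperature $\theta$ grows, but on a graph with $n$ nodes its error can be of order $n/\theta$. This work determines how much of the error can be removed by tuning the model. For every connected undirected graph with $m$ edges and positive costs, and for every $\theta>0$, we construct affinities and costs on the same edges whose potential distance is within $\sqrt{n}\,(5+2\log(2m/n))/\theta$ of the original shortest path distance for all pairs of nodes. Conversely, on a square grid with a uniform edge cost of at least $2\sqrt{n}/\theta$, every choice of affinities and costs, symmetric or not, leaves an error $\Omega(\sqrt{n})/\theta$. The optimal worst-case error is therefore $\Theta(\sqrt{m})/\theta$. Within a proper minor-closed family of graphs, it is $\Theta(\sqrt{n})/\theta$ if the family contains all planar graphs and $O(\log n)/\theta$ otherwise. For comparison, the optimal worst-case error is asymptotic to $(n\log 2)/\theta$ if only the reference walk is tuned, and to $(\log n)/\theta$ if nodes and edges can be added freely.
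\end{abstract}

\section{Introduction}

\subsection{General introduction}

Many distances between the nodes of a network are obtained by summing over all connecting paths and taking a logarithm. In the \textbf{bag-of-paths} (BoP) framework of Fran\c{c}oisse, Kivim\"aki, Mantrach, Rossi and Saerens \cite{BoP}, each path is weighted by its likelihood under a reference random walk and by a Boltzmann factor at inverse temperature $\theta$. The resulting \textbf{potential distance} is a graph-geodetic metric and is computed by one matrix inversion. On an undirected graph, it tends to the shortest path distance when $\theta\to\infty$.

It is pointed out in \cite{BoP} that this convergence is slow, and that underflows may occur before the limit is reached. The error decays like $1/\theta$, with a coefficient that can be proportional to the number of nodes. The framework does, however, let the user choose an affinity and a cost for every edge, independently of each other. We ask how much of the error these parameters can absorb.

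\subsection{The bias of the potential distance}

We call \textbf{bias} the largest error over all pairs of nodes, multiplied by $\theta$. At low temperature it has two sources. A long shortest path is unlikely under the reference walk, which lengthens the distance. Two nodes can also be joined by exponentially many shortest paths, which shortens it. For a single pair of nodes, a small shift of the costs cancels both effects. The difficulty is that each edge serves many pairs, and these pairs need different shifts.

We show that the conflict can always be resolved up to a bias of order $\sqrt{m}$, where $m$ is the number of edges, and that in the worst case it cannot be resolved further. Our construction uses the shortest paths of the graph. The results therefore describe what the BoP family is able to express; they do not provide a faster shortest path algorithm.

\subsection{Contributions and organization of the paper}

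All statements concern connected undirected graphs with positive costs. The contributions are as follows:
\begin{itemize}
\item For every graph and every $\theta>0$, symmetric affinities and costs on the given edges are constructed with bias at most $\sqrt{n}\,(5+2\log(2m/n))\le 5\sqrt{2m}$.
\item A lower bound $\Omega(\sqrt{n})$ is proved for the square grid at low temperature. It holds for all affinities and costs on the grid, which may be asymmetric and depend on $\theta$. It also covers the surprisal distance and the node priors of \cite{BoP}.
\item For proper minor-closed families, the optimal worst-case bias is shown to be either $O(\log n)$ or $\Theta(\sqrt{n})$.
\item The optimal worst-case bias is found, with its leading constant, when only the reference walk can be changed and when the whole network can be changed.
\end{itemize}

Section \ref{sec:background} reviews earlier work and defines the problem. Section \ref{sec:upper} presents the construction and Section \ref{sec:lower} the lower bound with its consequences. Section \ref{sec:other} treats the two other degrees of freedom, and Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendix.

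\section{Related work, background, and notation}
\label{sec:background}

\subsection{Related work}

The potential distance is studied under the name of free energy distance in \cite{Kivimaki}, and is extended to general weight matrices in \cite{Guex}. Up to scaling, Chebotarev's logarithmic forest and walk distances \cite{Cheb1,Cheb2} have the same form. The convergence proof in \cite{BoP} bounds the bias by minus the log-likelihood of a shortest path, which is linear in $n$ already on a chain of nodes.

The closest quantitative study is that of Jing \& Meister \cite{Jing}. They recover hop distances by rounding logarithms of the entries of $(\mathbf{I}-\gamma\mathbf{A})^{-1}$, where $\mathbf{A}$ is the adjacency matrix and $\log(1/\gamma)$ plays the role of $\theta$. Their sufficient condition requires $\log(1/\gamma)$ to be about the diameter times the logarithm of the largest degree. They also show that $1/\gamma$ must exceed the number of shortest paths between any two nodes, and give the grid as an example. Their argument concerns a gain that is the same on all edges, whereas our lower bound must rule out every choice of weights. In transportation science, edge-additive corrections for overlapping routes are used in the recursive logit model \cite{Fosgerau}. We know of no earlier bound on the optimal bias that is sublinear for all graphs of bounded degree, and of no lower bound that holds for all weights.

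Several of our tools are borrowed. Counting the places where shortest paths branch is due to Coppersmith \& Elkin \cite{CE}, and the counts in Appendix \ref{app:count} are a form of theirs. The same structure governs the discrepancy of shortest paths \cite{Disc}. A related count for bounded treewidth appears in \cite{KNZ}. Passing from an average over paths to a bound for every path is in the spirit of spanning trees with low crossing number \cite{CW}. The matrix that sums non-backtracking paths comes from the weighted Ihara--Bass formula \cite{WF}, and the conversion of a weight matrix into a random walk is the one that defines the maximal entropy walk \cite{Burda}.

\subsection{Background and notation}

Let $G=(\mathcal{V},\mathcal{E})$ be a simple, connected, undirected graph with $n\ge2$ nodes, $m$ edges and costs $c_e>0$. Its shortest path distance is $d_{ij}$ and its average degree is $\delta=2m/n\ge1$. Logarithms are natural. As in \cite{BoP}, a path may repeat nodes, and a \emph{hitting} path visits its ending node only once.

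A BoP model with transition probabilities $p_{ij}$ and costs $c'_{ij}$ has weights $w_{ij}=p_{ij}\exp[-\theta c'_{ij}]$. We call \textbf{weight matrix} any nonnegative irreducible matrix $\mathbf{W}$ with zero diagonal and spectral radius less than one. The weight of a path is the product of the weights of its steps. The entry $z_{ij}$ of $\mathbf{Z}=(\mathbf{I}-\mathbf{W})^{-1}$ is the total weight of the paths from $i$ to $j$, and $\zh_{ij}=z_{ij}/z_{jj}$ is that of the hitting paths. The potential distance is
\begin{equation}
\Delta_{ij}=-\frac{1}{2\theta}\log\big(\zh_{ij}\zh_{ji}\big)
=-\frac{1}{2\theta}\log\frac{z_{ij}z_{ji}}{z_{ii}z_{jj}} .
\label{eq:dist}
\end{equation}
The paths from $i$ to $k$ that visit $j$ have total weight $\zh_{ij}z_{jk}$, as is seen by cutting them at their first visit to $j$. Hence, as in \cite{BoP},
\begin{equation}
\zh_{ik}\ge\zh_{ij}\zh_{jk}.
\label{eq:triangle}
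\end{equation}
By the same cut, the \emph{hitting} paths from $i$ to $k$ that visit $j$ have total weight at most $\zh_{ij}\zh_{jk}$.

Equation (\ref{eq:dist}) is unchanged when $\mathbf{Z}$ is multiplied on either side by a positive diagonal matrix. It follows that every weight matrix defines the distance of an ordinary BoP model. Indeed, if $\lambda\in(0,1)$ and $\boldsymbol{\xi}>0$ are its Perron eigenvalue and right eigenvector, take the affinities and costs
\begin{equation}
a_{ij}=\xi_i w_{ij}\xi_j,\qquad c'_{ij}=-(\log\lambda)/\theta>0 .
\label{eq:perron}
\end{equation}
Their natural random walk is $p_{ij}=w_{ij}\xi_j/(\lambda\xi_i)$, so their weights are $w_{ij}\xi_j/\xi_i$. The affinities are symmetric whenever $\mathbf{W}$ is.

The bias of a weight matrix, relative to $G$ and its original costs, is
\begin{equation}
B=\theta\max_{i,j\in\mathcal{V}}|\Delta_{ij}-d_{ij}| .
\end{equation}
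Table \ref{tab:bias} defines three optimal biases, which satisfy $\Bw\ge\Be\ge\Bf$. Our main subject is $\Be$. A \emph{worst case} is always a supremum over graphs of at most the stated size and over positive costs, unless unit costs are specified. Since the costs can be rescaled, this supremum does not depend on $\theta$.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Symbol & Infimum of the bias over & Worst case\\
\midrule
$\Bw$ & irreducible reference walks on the edges of $G$, with the given costs & $(1+o(1))\,n\log2$\\
$\Be$ & weight matrices supported on the edges of $G$ & $\Theta(\sqrt{m})$\\
$\Bf$ & weight matrices on any finite node set containing $\mathcal{V}$ & $(1+o(1))\log n$\\
\bottomrule
\end{tabular}
\caption{The three optimal biases and their worst-case values. Symmetry is not required in any of the infima.}
\label{tab:bias}
\end{table}

\section{A bag of paths with square-root bias}
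\label{sec:upper}

This section establishes the following bound.

\begin{result}\label{res:upper}
For every $G$ and every $\theta>0$, there are symmetric positive affinities and costs on the edges of $G$ whose potential distance satisfies, for all $i,j$,
\[
-\log(2n)\le\theta(\Delta_{ij}-d_{ij})\le\sqrt{n}\,(5+2\log\delta).
\]
In particular, $\Be\le\sqrt{n}\,(5+2\log\delta)\le5\sqrt{2m}$.
\end{result}

We look for edge factors that keep one shortest path per pair heavy while keeping the total weight of all paths small.

\subsection{Sharing each node among its edges}

First, ties are broken. Add $\varepsilon2^{-k}$ to the cost of the $k$th edge. For small $\varepsilon>0$, any two distinct nodes are then joined by a unique shortest path, which is also shortest for the original costs. Let $\mathcal{S}$ be the set of these paths, taken without orientation. It is \emph{consistent}: if a member contains two distinct nodes $u$ and $v$, its portion between them is the member that joins $u$ to $v$. From now on, only the original costs are used.

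An \emph{incidence} is a pair $(v,e)$ in which $v$ is an end of the edge $e$. A system of \textbf{shares} assigns a number $\pi_{v,e}$ to each incidence, with
\begin{equation}
0<\pi_{v,e}\le1,\qquad \sum_{e\ni v}\pi_{v,e}\le2\quad\text{for every node }v.
\label{eq:shares}
\end{equation}
A node can thus give a full share to two of its edges, so that a path using both crosses it with no loss. Losses are needed only where paths branch, and consistency makes branching rare. It is shown in Appendix \ref{app:shares} that there are shares for which
\begin{equation}
\prod_{e=\{u,v\}\in\wp}\pi_{u,e}\pi_{v,e}\ge\exp[-\Lambda-1]\quad\text{for every }\wp\in\mathcal{S},
\label{eq:heavy}
\end{equation}
where $\Lambda$ is a measure of the branching of $\mathcal{S}$, defined in Equation (\ref{eq:Lambda}), that obeys
\begin{equation}
\Lambda\le\sqrt{n}\,\big(\tfrac52+2\log\delta\big).
\label{eq:Lambdabound}
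\end{equation}
Note that a member of $\mathcal{S}$ can have as many as $n-1$ edges.

\subsection{Summing over non-backtracking paths}

For each edge $e=\{u,v\}$, define
\begin{equation}
\omega_e=\Big(1-\frac1n\Big)\pi_{u,e}\pi_{v,e},\qquad r_e=\omega_e\exp[-\theta c_e]\in(0,1).
\label{eq:r}
\end{equation}
A path is \emph{non-backtracking} if it never uses the same edge in two consecutive steps. Let $\Gamma_{ij}$ be the sum, over the non-backtracking paths from $i$ to $j$, of the product of the $r_e$ along the path. The zero-length path is included when $i=j$. By path reversal, $\Gamma_{ij}=\Gamma_{ji}$.

Consider the non-backtracking paths $v_0,\dots,v_t$, with edges $e_1,\dots,e_t$, for a fixed node $v_0$ and a fixed $t\ge1$. Dropping the last share shows that the product of the shares along such a path is at most
\[
\pi_{v_0,e_1}\prod_{\tau=1}^{t-1}\pi_{v_\tau,e_\tau}\pi_{v_\tau,e_{\tau+1}} .
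\]
By (\ref{eq:shares}), every incidence satisfies
\[
\sum_{e'\ni v,\ e'\ne e}\pi_{v,e}\pi_{v,e'}\le\pi_{v,e}(2-\pi_{v,e})\le1 .
\]
Summing over $e_t,e_{t-1},\dots,e_1$ in this order therefore gives at most $2$. The total $\omega$-weight of all non-backtracking paths from a given node is thus at most
\begin{equation}
1+2\sum_{t\ge1}(1-1/n)^t<2n .
\label{eq:mass}
\end{equation}
Every path from $i$ to $j$ costs at least $d_{ij}$, so (\ref{eq:mass}) bounds $\Gamma_{ij}$ from above. For a lower bound, keep only the member of $\mathcal{S}$ and use (\ref{eq:heavy}) with $(1-1/n)^{n-1}\ge\exp[-1]$. We obtain, for all $i,j$,
\begin{equation}
\exp[-\theta d_{ij}-\Lambda-2]\le\Gamma_{ij}\le2n\exp[-\theta d_{ij}],\qquad \Gamma_{ii}\ge1 .
\label{eq:Gamma}
\end{equation}

\subsection{Computation of the affinities and costs}

A bag of paths also contains the paths that backtrack, so it remains to turn $\boldsymbol{\Gamma}$ into a BoP model. Write $r_{ik}=r_e$ for $e=\{i,k\}$, and $r_{ik}=0$ if there is no such edge. Define the symmetric matrix $\mathbf{M}$ by
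\begin{equation}
M_{ii}=1+\sum_k\frac{r_{ik}^2}{1-r_{ik}^2},\qquad M_{ik}=-\frac{r_{ik}}{1-r_{ik}^2}\quad(i\ne k).
\label{eq:M}
\end{equation}
Then $\mathbf{M}\boldsymbol{\Gamma}=\mathbf{I}$. To check this, fix $j$, and for an edge $\{i,k\}$ let $F_{ik}$ be the part of $\Gamma_{ij}$ due to the paths whose first step is $i\to k$. The non-backtracking rule gives $F_{ik}=r_{ik}(\Gamma_{kj}-F_{ki})$ and $F_{ki}=r_{ik}(\Gamma_{ij}-F_{ik})$, so that
\[
F_{ik}=\frac{r_{ik}\Gamma_{kj}-r_{ik}^2\Gamma_{ij}}{1-r_{ik}^2}.
\]
Hence $[\mathbf{M}\boldsymbol{\Gamma}]_{ij}=\Gamma_{ij}-\sum_kF_{ik}$. This is the contribution of the zero-length path, which is $1$ if $i=j$ and $0$ otherwise.

Let $\mathbf{D}$ be the diagonal part of $\mathbf{M}$ and set
\begin{equation}
\mathbf{W}=\mathbf{I}-\mathbf{D}^{-1/2}\mathbf{M}\mathbf{D}^{-1/2}.
\label{eq:W}
\end{equation}
This matrix is symmetric, positive on the edges of $G$ and zero elsewhere. Moreover, $(\mathbf{I}-\mathbf{W})^{-1}=\mathbf{D}^{1/2}\boldsymbol{\Gamma}\mathbf{D}^{1/2}$ has positive entries. Applying it to the Perron vector of $\mathbf{W}$ shows that $1/(1-\lambda)>0$, that is, $\lambda<1$. So $\mathbf{W}$ is a weight matrix, and Equation (\ref{eq:perron}) provides the affinities and costs. Their potential distance is given by
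\[
\theta\Delta_{ij}=-\log\Gamma_{ij}+\tfrac12\log(\Gamma_{ii}\Gamma_{jj}),
\]
and (\ref{eq:Gamma}) yields
\begin{equation}
-\log(2n)\le\theta(\Delta_{ij}-d_{ij})\le\Lambda+2+\log(2n).
\label{eq:final}
\end{equation}
Result \ref{res:upper} now follows from (\ref{eq:Lambdabound}), because $2+\log(2n)\le\frac52\sqrt{n}$ for $n\ge2$ and $5+2\log\delta\le5\sqrt{\delta}$ for $\delta\ge1$.

\subsection{Keeping the natural random walk}

At low temperature, the affinities need not be changed at all.

\begin{result}\label{res:costs}
For every $G$ and any symmetric positive affinities on its edges, there are real numbers $\kappa_e$, independent of $\theta$, such that the model with these affinities and with costs $c_e+\kappa_e/\theta$ has bias at most $\sqrt{n}\,(5+2\log\delta)$ for all sufficiently large $\theta$.
\end{result}

Indeed, let $p_{uv}$ be the natural random walk and take $\kappa_e=\log(\sqrt{p_{uv}p_{vu}}/\omega_e)$. For large $\theta$, the corrected costs are positive. By reversibility, the weight matrix is diagonally similar to the symmetric matrix with entries $\omega_e\exp[-\theta c_e]$. For the latter, dominated convergence shows that $z_{ii}\to1$ and that $\exp[\theta d_{ij}]z_{ij}$ tends to the total $\omega$-weight of the shortest paths from $i$ to $j$. By (\ref{eq:heavy}) and (\ref{eq:mass}), this weight lies between $\exp[-\Lambda-2]$ and $2n$. The limiting bias is thus at most $\max\{\Lambda+2,\log(2n)\}$, which is strictly below the stated bound.

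\section{A matching lower bound}
\label{sec:lower}

\subsection{The square grid}

Let $Q_N$ be the square grid on the nodes $\{0,\dots,N+1\}^2$.

\begin{result}\label{res:grid}
Let $N\ge30$ and $\theta\ell\ge2N$. Let $G$ be $Q_N$ with cost $\ell$ on every edge, or a subdivision of $Q_N$ in which every edge becomes a path of total cost $\ell$. Then $\Be\ge N/4$, even if the error is measured only between nodes of $Q_N$.
\end{result}

The proof is in Appendix \ref{app:grid}. Each row and each column is the only shortest path between its ends, which forces the edge weights to be large on average. The same edges can be covered evenly by random staircase paths. Their entropy then brings some pair of nodes too close together.

Results \ref{res:upper} and \ref{res:grid} give the announced law: \textbf{the worst-case value of $\Be$ is $\Theta(\sqrt{m})$ over graphs with at most $m$ edges}. It is $\Theta(\sqrt{n})$ over planar graphs, and over graphs of degree at most four, with at most $n$ nodes.

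\subsection{Graphs with unit costs}

Replacing each edge of $Q_N$ by $\lceil2N/\theta\rceil$ edges of unit cost gives at most $3N^2(1+2N/\theta)$ nodes when $N\ge30$. Therefore, whenever
\[
N=\Big\lfloor\min\big\{(n/6)^{1/2},\,(\theta n/12)^{1/3}\big\}\Big\rfloor\ge30,
\]
some planar graph with unit costs and at most $n$ nodes has $\Be\ge N/4$.

Suppose now that hop distances are to be read off by rounding to the nearest integer, which requires $B\le\theta/2$, and that $\theta\ge1$. The bound just obtained and Result \ref{res:upper} show that the smallest such $\theta$ at which all planar graphs with at most $n$ nodes can be tuned in this way is of order $\sqrt{n}$. If the costs cannot be changed, Result \ref{res:walk} below forces $\theta=\Omega(n)$.

\subsection{The surprisal distance and priors on nodes}

Two variants of the potential distance are defined in \cite{BoP}: the surprisal distance, which we divide by $\theta$, and the versions of both distances with positive priors $q^{\mathrm{s}}_i,q^{\mathrm{e}}_i$ on the starting and ending nodes. For $i\ne j$, all of them have the form
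\begin{equation}
\Delta_{ij}+\alpha_i+\alpha_j\quad\text{with all }\alpha_i\ge0 .
\label{eq:alpha}
\end{equation}
For the potential distance with priors, $2\theta\alpha_i=-\log(q^{\mathrm{s}}_iq^{\mathrm{e}}_i)$. For the surprisal distance, $2\theta\alpha_i=\log(\mathcal{Z}/(q^{\mathrm{s}}_iq^{\mathrm{e}}_i))$, where $\mathcal{Z}=\sum_{u,v}q^{\mathrm{s}}_u\zh_{uv}q^{\mathrm{e}}_v\ge q^{\mathrm{s}}_iq^{\mathrm{e}}_i$; uniform priors give the plain version.

\textbf{Under the assumptions of Result \ref{res:grid}, every distance of the form (\ref{eq:alpha}), with weights supported on the edges of $G$, has bias at least $N/16$.} To see this, let its bias be $B'$. Each node $j$ of $Q_N$ has two distinct grid neighbors $i,k$ with $d_{ik}=d_{ij}+d_{jk}$. The triangle inequality $\Delta_{ik}\le\Delta_{ij}+\Delta_{jk}$ then gives $2\theta\alpha_j\le3B'$. So $\Delta$ itself has bias at most $4B'$ on the nodes of $Q_N$, and Result \ref{res:grid} applies.

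\subsection{Minor-closed families of graphs}

Among proper minor-closed families, the presence of large grids is the only cause of a polynomial bias.

\begin{result}\label{res:minor}
If $G$ has treewidth at most $k$, then $\Be=O(k^4\log n)$ for all positive costs and all $\theta>0$. Consequently, the worst-case value of $\Be$ over a fixed proper minor-closed family is $O(\log n)$ if the family excludes some planar graph, and $\Theta(\sqrt{n})$ otherwise.
\end{result}

The first statement is proved in Appendix \ref{app:treewidth}. The second follows from Results \ref{res:upper} and \ref{res:grid} and two classical theorems. A minor-closed family that excludes a planar graph has bounded treewidth \cite{RS}, and every proper minor-closed family has bounded average degree \cite{Mader}.

\section{Tuning the reference walk only, or the whole network}
\label{sec:other}

\subsection{Changing only the reference walk}

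If the costs are kept as given, a linear bias is unavoidable.

\begin{result}\label{res:walk}
Every $G$ has a reference walk, not necessarily reversible, whose bias is at most $n\log2+O(\sqrt{n}\log n)$ for all $\theta>0$. On a chain of $n$ nodes with cost $\ell$ on every edge, $\Bw\ge(n-2)\log\big(2-2\exp[-2\theta\ell]\big)$.
\end{result}

See Appendix \ref{app:walk} for the proof. Letting $\theta\ell\to\infty$ shows that the constant $\log2$ is optimal.

\subsection{Adding nodes and edges}

At the other extreme, the uniform walk on the complete graph with costs $d_{ij}$ has $\exp[-\theta d_{ij}]/(n-1)\le\zh_{ij}\le\exp[-\theta d_{ij}]$. Thus $\Bf\le\log(n-1)$ for every $\theta$. Additional nodes and directed edges improve on this only in the second-order term.

\begin{result}\label{res:free}
For every $G$ with $n\ge3$, we have $\limsup_{\theta\to\infty}\Bf\le\log n-\log\log n$. For all sufficiently large $n$, some graph with at most $n$ nodes and with cost $\ell$ on every edge has $\Bf\ge\log n-\log\log n-3$ whenever $\theta\ell\ge3\log n$.
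\end{result}

The proof is in Appendix \ref{app:free}. In particular, on this graph no BoP model converges to the shortest path distance at a rate $o(1/\theta)$.

\section{Conclusion and further work}
\label{sec:conclusion}

The slow convergence noted in \cite{BoP} can be improved, within exact limits. The rate $1/\theta$ is unavoidable in the worst case. Its coefficient is linear in $n$ as long as the costs are kept, falls to $\Theta(\sqrt{m})$ when they are tuned, and falls to $\log n$ when the network is redesigned.

Three questions are left open. First, in terms of $n$ alone, our bounds on $\Be$ differ by a factor $\log n$ for dense graphs. The factor comes from the branching count of Appendix \ref{app:count}. Any better count passes directly into Equation (\ref{eq:Lambda}), so recent work on distance preservers \cite{CCTY,Near} may help. Second, for unit costs and fixed $\theta$, the worst case over planar graphs is located only between $n^{1/3}$ and $n^{1/2}$. Third, Result \ref{res:upper} uses the fact that $G$ is undirected, and we have no counterpart for directed graphs.

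\appendix
\section*{Appendix}

\section{Existence of the shares}
\label{app:shares}

This appendix proves Inequalities (\ref{eq:heavy}) and (\ref{eq:Lambdabound}).

\subsection{Counting branchings}
\label{app:count}

Let $\wp_1,\dots,\wp_p$ be members of $\mathcal{S}$, with repetitions allowed. An incidence $(v,e)$ is a \emph{branching} of $\wp_\tau$ if $e$ lies on $\wp_\tau$ but on no earlier path, while $v$ lies on some earlier path. Let $f(p)$ be the largest total number of branchings in a sequence of $p$ paths, and define
\begin{equation}
\Lambda=\sum_{p\ge2}\frac{f(p)}{p(p-1)} .
\label{eq:Lambda}
\end{equation}
We claim that
\begin{equation}
f(p)\le\min\Big\{p(p-1),\ 2\sqrt{np(p-1)},\ 2m\Big\}.
\label{eq:f}
\end{equation}
The last bound holds because each incidence is a branching at most once. For the others, call $\sigma<\tau$ a \emph{witness} of the branching $(v,e)$ of $\wp_\tau$ if $v$ lies on $\wp_\sigma$. By consistency, $\wp_\sigma\cap\wp_\tau$ is then a subpath of $\wp_\tau$, and $e$ leaves this subpath at $v$. So $\sigma$ is a witness of at most two branchings of $\wp_\tau$. The number of pairs formed by a branching and one of its witnesses is thus at most $p(p-1)$. Every branching has a witness, which gives the first bound.

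Now list the $b_v$ branchings at a node $v$ in order of appearance. The first path through $v$ contributes none, and every later path contributes at most two. The $k$th branching therefore has at least $k/2$ witnesses. Hence $\sum_vb_v^2/4\le p(p-1)$, and the Cauchy--Schwarz inequality gives the second bound.

By (\ref{eq:f}), the term of (\ref{eq:Lambda}) with $p=t+1$ is at most $\min\{1,2\sqrt{n}/t,2m/t^2\}$, a nonincreasing function of $t$. We bound the sum by the integral over $t>0$ and split it at $2\sqrt{n}$ and $2\delta\sqrt{n}$:
\[
\Lambda\le2\sqrt{n}+2\sqrt{n}\log\delta+\frac{2m}{2\delta\sqrt{n}}=\sqrt{n}\,\big(\tfrac52+2\log\delta\big).
\]
This is Inequality (\ref{eq:Lambdabound}).

\subsection{A bound on average}

Let $\mu$ be any probability distribution on $\mathcal{S}$. Denote by $x_e$ and $y_v$ the probabilities that a path drawn from $\mu$ contains the edge $e$ and the node $v$. Then $x_e\le y_v$ for each incidence, and $\sum_{e\ni v}x_e\le2y_v$ for each node. We show that
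\begin{equation}
\sum_{(v,e)}x_e\log\frac{y_v}{x_e}\le\Lambda ,
\label{eq:average}
\end{equation}
where, here and below, the sums run over the incidences with $x_e>0$.

Draw $\wp_1,\wp_2,\dots$ independently from $\mu$. A path that avoids $v$ also avoids $e$, so the expected number of branchings of $\wp_{t+1}$ is
\[
A_t=\sum_{(v,e)}x_e\big[(1-x_e)^t-(1-y_v)^t\big].
\]
By the definition of $f$, we have $A_1+\dots+A_{p-1}\le f(p)$. Using $\sum_{t\ge1}(1-x)^t/t=-\log x$ and $1/t=\sum_{p>t}1/(p(p-1))$, we obtain
\[
\sum_{(v,e)}x_e\log\frac{y_v}{x_e}=\sum_{t\ge1}\frac{A_t}{t}=\sum_{p\ge2}\frac{A_1+\dots+A_{p-1}}{p(p-1)}\le\Lambda .
\]

\subsection{A bound for every path}

The systems of shares form a convex set. For $\wp\in\mathcal{S}$, let $L_\wp(\pi)$ be minus the logarithm of the product in (\ref{eq:heavy}); it is a convex function of $\pi$. Consider the vectors $(u_\wp)\in\mathbb{R}^{\mathcal{S}}$ for which some system $\pi$ has $L_\wp(\pi)<u_\wp$ for all $\wp$. They form a nonempty open convex set, which is stable under increasing any coordinate.

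If no shares satisfy (\ref{eq:heavy}), this set does not contain the constant vector $\Lambda+1$. A separating hyperplane has a nonnegative normal vector, which we normalize to a distribution $\mu$. It satisfies
\[
\sum_{\wp\in\mathcal{S}}\mu(\wp)L_\wp(\pi)=-\sum_{(v,e)}x_e\log\pi_{v,e}\ge\Lambda+1\quad\text{for every system of shares }\pi .
\]
Take $\pi_{v,e}=(1-\eta)x_e/y_v+\eta/\deg(v)$, with $0<\eta<1$ and $0/0=0$. These numbers satisfy (\ref{eq:shares}). Letting $\eta\to0$ contradicts (\ref{eq:average}), which proves (\ref{eq:heavy}).

\section{Proof of the lower bound on the grid}
\label{app:grid}

\subsection{Eliminating the additional nodes}
\label{app:eliminate}

This step is stated in a form that also serves in Appendix \ref{app:free}. Let $\mathbf{W}$ be a weight matrix and $U$ a set of at least two of its nodes. For distinct $u,v\in U$, let $w'_{uv}$ be the total weight of the paths from $u$ to $v$ with no intermediate node in $U\setminus\{u\}$, and put $w'_{uu}=0$. Cut a hitting path between two nodes of $U$ each time it reaches a node of $U$ different from the last node of $U$ that it visited. This decomposition shows that $\mathbf{W}'$ has the same hitting weights $\zh_{uv}$ on $U$ as $\mathbf{W}$. The path sums of $\mathbf{W}'$ are bounded by those of $\mathbf{W}$, so $\mathbf{W}'$ is a weight matrix.

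Suppose that $U$ is the node set of a connected graph with hop distance $|u-v|$, and that $d_{uv}=\ell|u-v|$ on $U$. Write $h=\theta\ell$ and $\psi(u,v)=-\log\zh_{uv}$. By (\ref{eq:triangle}), $\psi$ satisfies the triangle inequality. A bias of at most $B$ on $U$ means that
\begin{equation}
\big|\psi(u,v)+\psi(v,u)-2h|u-v|\big|\le2B\quad\text{for all }u,v\in U.
\label{eq:psi}
\end{equation}
For an edge $e=\{u,v\}$ of this graph, put $g_e=\exp[h]\sqrt{w'_{uv}w'_{vu}}$, and let $g(\wp)$ be the product of the $g_e$ along a path $\wp$. Shortest paths and their reversals are hitting paths. The Cauchy--Schwarz inequality and (\ref{eq:psi}) therefore give
\begin{equation}
\sum_{\wp\text{ shortest from }s\text{ to }t}g(\wp)\le\exp\big[h|s-t|\big]\sqrt{\zh_{st}\zh_{ts}}\le\exp[B].
\label{eq:cs}
\end{equation}

To prove Result \ref{res:grid}, take for $U$ the nodes of $Q_N$. If $\mathbf{W}$ is supported on the edges of $G$, then $\mathbf{W}'$ is supported on the edges of $Q_N$, and we work with $\mathbf{W}'$ from now on. We have $N\ge30$ and $h\ge2N$. Assume, for a contradiction, that $B\le N/4$.

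\subsection{Rows and columns must be heavy}

We first reverse the triangle inequality along shortest paths. If $|i-k|=|i-j|+|j-k|$, three applications of (\ref{eq:psi}) give
\begin{align}
\psi(i,k)&\ge2h|i-k|-2B-\psi(k,i)\nonumber\\
&\ge\big(2h|i-j|-\psi(j,i)\big)+\big(2h|j-k|-\psi(k,j)\big)-2B\nonumber\\
&\ge\psi(i,j)+\psi(j,k)-6B .
\label{eq:reverse}
\end{align}

Call \emph{lines} the $2N$ rows and columns of $Q_N$ whose index is in $\{1,\dots,N\}$. Let $s$ and $t$ be the two ends of a line, in either order. Let $u$ be a node off the line and $v$ its orthogonal projection on the line. Then $v$ lies on a shortest path from $s$ to $u$, and on one from $u$ to $t$. By (\ref{eq:reverse}), the triangle inequality and (\ref{eq:psi}),
\begin{align*}
\psi(s,u)+\psi(u,t)&\ge\big(\psi(s,v)+\psi(v,t)\big)+\big(\psi(v,u)+\psi(u,v)\big)-12B\\
&\ge\psi(s,t)+2h-14B\ \ge\ \psi(s,t)+N/2 .
\end{align*}
The hitting paths from $s$ to $t$ that visit $u$ thus weigh at most $\exp[-N/2]\,\zh_{st}$. Since $(N+2)^2\exp[-N/2]\le1/2$, the hitting paths that stay on the line carry at least half of $\zh_{st}$.

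Let $w^*$ be the weight of the straight path from $s$ to $t$. A path from $s$ to $t$ within the line crosses each edge forward once more than backward. If it makes $k$ backward steps, its weight is therefore $w^*$ times $k$ factors of the form $w'_{ij}w'_{ji}$. Each factor satisfies
\[
w'_{ij}w'_{ji}\le\zh_{ij}\zh_{ji}\le\exp[-2h+2B]\le\exp[-3N].
\]
There are at most $2^{N+1+2k}$ such paths, and $\sum_{k\ge1}2^{N+1+2k}\exp[-3Nk]\le1$. So the paths within the line weigh at most $2w^*$, and $\zh_{st}\le4w^*$. We multiply this inequality by its counterpart from $t$ to $s$ and use (\ref{eq:psi}). It follows that $g_e>0$ on every line and that
\begin{equation}
\sum_{e\text{ on the line}}\log g_e\ge-B-\log4 .
\label{eq:line}
\end{equation}

\subsection{Staircases are then too heavy}

Start one walker at each of the $2N$ nodes $(0,b)$ and $(a,0)$ with $1\le a,b\le N$. Its first step enters the interior $\{1,\dots,N\}^2$. At each interior node it moves right or up with probability $1/2$, and it stops on leaving the interior. Its trajectory is a shortest path that ends at one of $2N$ nodes.

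By induction on $a+b$, each interior node $(a,b)$ is visited by two walkers in expectation, and each edge of each line is used by exactly one walker in expectation. No other edge is used. Let $\wp_s$ be the trajectory started at $s$ and $\mathrm{P}_s$ its distribution. As $-\log\mathrm{P}_s(\wp_s)$ is $\log2$ times the number of interior nodes visited, we have, using (\ref{eq:line}),
\[
\sum_s\mathbb{E}\big[-\log\mathrm{P}_s(\wp_s)\big]=2N^2\log2,\qquad
\sum_s\mathbb{E}\big[\log g(\wp_s)\big]\ge-2N(B+\log4).
\]
On the other hand, Jensen's inequality and (\ref{eq:cs}) give, for each $s$,
\[
\mathbb{E}\left[\log\frac{g(\wp_s)}{\mathrm{P}_s(\wp_s)}\right]\le\log\sum_{\wp:\,\mathrm{P}_s(\wp)>0}g(\wp)\le B+\log(2N).
\]
Summing over $s$ and dividing by $2N$ yields $2B\ge N\log2-\log(8N)$. For $N\ge30$, the right-hand side exceeds $N/2$. This contradicts $B\le N/4$ and proves Result \ref{res:grid}.

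\section{Proof of the bound for graphs of bounded treewidth}
\label{app:treewidth}

We show that $f(p)=O(k^4p)$ if $G$ has treewidth at most $k$. Let $H$ be the union of a sequence of $p$ members of $\mathcal{S}$, and let $\chi(H)$ be its number of edges minus its number of nodes. The number of branchings at $v$ is the degree of $v$ in $H$ minus its degree in the first path through $v$. The latter degree is $2$, except for at most $2p$ nodes where it is $1$. The total number of branchings therefore lies between $2\chi(H)$ and $2\chi(H)+2p$. So it suffices to prove $\chi(H)=O(k^4p)$. Note also that, by (\ref{eq:f}), any union of at most $b$ members of $\mathcal{S}$ has $\chi\le b^2/2$.

Take a rooted tree decomposition of $G$ with bags of size at most $k+1$ and with at most two children per tree node. For each end of each of the $p$ paths, mark a tree node whose bag contains it. Then close the marked set under lowest common ancestors. At most $4p$ tree nodes are marked, so the union $X$ of their bags has size at most $4p(k+1)$. Deleting the marked tree nodes leaves at most $12p$ subtrees. Each is adjacent to at most one marked tree node above it and, by the closure, to at most one below it.

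For such a subtree $T$, let $X_T$ be the union of the adjacent marked bags, so that $|X_T|\le2k+2$. Let $V_T$ be the set of nodes outside $X$ that occur in bags of $T$. The sets $V_T$ partition $\mathcal{V}\setminus X$, and all neighbors of $V_T$ lie in $V_T\cup X_T$.

Cut the $p$ paths at all their nodes in $X$. A piece is either an edge inside $X$, and there are at most $k|X|$ such edges, or it has its interior in one set $V_T$ and its two ends in $X_T$. By consistency, a piece is a member of $\mathcal{S}$ and is determined by its ends. Each $T$ thus receives at most $b=\binom{2k+2}{2}$ distinct pieces. Their union $H_T$ has $\chi(H_T)\le b^2/2$. As the graphs $H_T$ share no node outside $X$,
\[
\chi(H)\le k|X|+\sum_T\big(\chi(H_T)+|X_T|\big)=O(k^4p).
\]
In Equation (\ref{eq:Lambda}), use $f(p)=O(k^4p)$ for $p\le n$ and $f(p)\le2m\le2kn$ for $p>n$. This gives $\Lambda=O(k^4\log n)$, and (\ref{eq:final}) completes the proof of Result \ref{res:minor}.

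\section{Proof of the bounds for the reference walk}
\label{app:walk}

For the upper bound, use the shares of (\ref{eq:heavy}) and set, for $e=\{u,v\}$,
\[
p_{uv}=\frac{\pi_{u,e}}{\sum_{e'\ni u}\pi_{u,e'}}\ge\frac{\pi_{u,e}}{2}.
\]
The likelihoods of the hitting paths from $i$ to $j$ sum to one, so $\zh_{ij}\le\exp[-\theta d_{ij}]$. Keeping only the member of $\mathcal{S}$ in each direction gives $\zh_{ij}\zh_{ji}\ge4^{-(n-1)}\exp[-2\theta d_{ij}-\Lambda-1]$. Therefore
\[
0\le\theta(\Delta_{ij}-d_{ij})\le(n-1)\log2+(\Lambda+1)/2,
\]
and (\ref{eq:Lambdabound}) applies.

For the lower bound, number the nodes of the chain from $1$ to $n$ and put $x=\exp[-\theta\ell]$. Every hitting weight between neighbors is at most $x$. For $1<i<n$, conditioning on the first step gives
\[
\zh_{i,i+1}=xp_{i,i+1}+xp_{i,i-1}\zh_{i-1,i}\zh_{i,i+1}.
\]
So $\zh_{i,i+1}\le xp_{i,i+1}/(1-x^2)$, and likewise in the other direction. Since $p_{i,i+1}p_{i,i-1}\le1/4$,
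\[
\zh_{1n}\zh_{n1}=\prod_{i=1}^{n-1}\zh_{i,i+1}\zh_{i+1,i}\le\frac{x^{2(n-1)}}{(2-2x^2)^{2(n-2)}} .
\]
Taking logarithms proves Result \ref{res:walk}.

\section{Proof of the bounds for arbitrary networks}
\label{app:free}

For the upper bound, put $\gamma=(\log n)/n$ and $w_{ij}=\gamma\exp[-\theta d_{ij}]$ for all $i\ne j$. This is a weight matrix for large $\theta$. When $\theta\to\infty$, dominated convergence shows that, for $i\ne j$, the quantity $\exp[\theta d_{ij}]\zh_{ij}$ tends to the sum of $\gamma^t$ over the paths $i=i_0,\dots,i_t=j$ of the complete graph with $\sum_\tau d_{i_{\tau-1}i_\tau}=d_{ij}$. The distance from $i$ increases strictly along such a path, so the path is determined by its set of intermediate nodes. The limit thus lies between $\gamma$ and $\gamma(1+\gamma)^{n-2}\le\log n$. The limiting bias is at most $\max\{\log(1/\gamma),\log\log n\}=\log n-\log\log n$.

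For the lower bound, let $L=\lfloor\log n\rfloor$ and $k=\lfloor n/(L+1)\rfloor$. Take $L+1$ layers of $k$ nodes each, and join any two nodes in consecutive layers by an edge of cost $\ell$. Given a weight matrix, eliminate all other nodes as in Appendix \ref{app:eliminate}, whose notation we keep. We have $h\ge3\log n$, and we may assume $B\le\log n$.

Let $u,v$ be adjacent and let $j$ be a third node. The graph has no triangle, so $j$ is at hop distance at least $2$ from $u$ or from $v$. By the triangle inequality and (\ref{eq:psi}),
\[
\psi(u,j)+\psi(j,v)+\psi(v,u)\ge\max\big\{\psi(u,j)+\psi(j,u),\ \psi(v,j)+\psi(j,v)\big\}\ge4h-2B .
\]
Subtracting $\psi(u,v)+\psi(v,u)\le2h+2B$ gives
\[
\psi(u,j)+\psi(j,v)\ge\psi(u,v)+2h-4B\ge\psi(u,v)+2\log n .
\]
The hitting paths from $u$ to $v$ that visit some third node therefore weigh at most $\zh_{uv}/n$, so that $w'_{uv}\ge\zh_{uv}/2$. It follows that $g_e\ge\exp[-B]/2$ on every edge.

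A node of the first layer and a node of the last are joined by $k^{L-1}$ shortest paths. Inequality (\ref{eq:cs}) then gives $k^{L-1}(\exp[-B]/2)^L\le\exp[B]$. As $L+1\ge\log k$,
\[
B\ge\frac{(L-1)\log k-L\log2}{L+1}\ge\log k-2-\log2 .
\]
Finally, $\log k=\log n-\log\log n-o(1)$ and $2+\log2<3$, which proves Result \ref{res:free}.

\end{document}
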